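# A DETERMINISTIC POLYNOMIAL-SPACE ALGORITHM EXPONENTIALLY FASTER THAN ENUMERATION FOR ZERO-ONE PROGRAMS WITH FEW INEQUALITIES

Claude

*Autonomous unpublished manuscript*

> A deterministic algorithm is given for linear programs in $n$ zero-one variables with integer data, any number of equations, and at most $10^{-11}n$ inequalities. It uses polynomial storage, and its worst-case running time is $2^{(1-\varepsilon)n}$ times a polynomial in the length of the data, where $\varepsilon=5\cdot10^{-10}$. The bound applies in particular to the subset-sum and knapsack problems, for which an exponential saving in polynomial storage was previously known only with randomization. The main tool is a collision search whose random choices can be replaced, one stage at a time, by choices computed in advance. The constants are far too small for practical use, and programs with more inequalities are not covered.

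ONE WOULD like a method for zero-one programming to be deterministic, to need little storage, and to do exponentially less work than a test of all $2^n$ assignments. The additive algorithm of BALAS [1] has the first two properties, and its author singled out the growth of its work with $n$ as the main open question. In the worst case the third property fails. On JEROSLOW's equation [2] $2x_1+\cdots+2x_n=n$, with $n$ odd, any search that fixes variables and stops only when the linear relaxation is infeasible visits $\Omega(2^n/\sqrt n)$ nodes. To our knowledge, no method with all three properties has been available, even for a single equation (the subset-sum problem).

One family of methods gives up the bound on storage. It begins with the algorithms of HOROWITZ AND SAHNI [3] and SCHROEPPEL AND SHAMIR [4], and includes recent work on subset sums [5, 6] and methods for linearly many inequalities [7, 8]. The trade-off in reference 4 saves only a polynomial factor when the storage is polynomial.

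A second family, represented by LOKSHTANOV AND NEDERLOF [9], is deterministic and uses polynomial storage. Its running time grows with the magnitude of the coefficients, so it gives no saving for general data.

A third family gives up determinism. BANSAL, GARG, NEDERLOF, AND VYAS [10] solve the subset-sum and knapsack problems in polynomial storage and about $2^{0.86n}$ steps, and extend the bound to $o(n/\log n)$ constraints. They build on the collision search of reference 11 and assume free access to an exponentially long table of random bits. CHEN, JIN, WILLIAMS, AND WU [12] removed that assumption, and LYU AND ZHU [13] simplified their construction. These algorithms are still randomized.

We show that all three properties can be had together when the number of inequalities is at most a small constant times $n$. Several ingredients are borrowed:

- Walks that stop at distinguished values are standard in cryptanalysis [14], and layers of hash functions with limited independence are used in references 12 and 13.
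- Fixing hash functions one at a time by exhaustive search follows NISAN [15]. Pairwise independent sampling is due to CHOR AND GOLDREICH [16].
- The alternative between few distinct sums and few coincident sums comes from references 10, 17, and 18.
- The conversion of inequalities into equations by rounding is related to reference 19.

The new elements are a nested collision search whose progress can be *computed* after each stage, the sharing of one such computation among all subproblems, and a way of guessing the magnitudes of linearly many slacks at small cost.

## BASIC IDEAS AND OUTLINE OF THE ALGORITHM

Problem $P$ is to minimize $cx$ over $x\in\{0,1\}^n$, subject to any number of linear equations and at most $10^{-11}n$ linear inequalities, all with integer data. We assume that $n$ exceeds a suitable absolute constant, since smaller problems can be enumerated. For the same reason, any fixed number of inequalities is admissible.

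We first bring $P$ to a simpler form.

(a) Combine the equations into one, using the powers of a sufficiently large integer as multipliers, and write the result as two inequalities.

(b) Replace the objective by a constraint $cx\le c_0$, with $c_0$ to be found by bisection.

(c) Shorten the coefficients by the theorem of FRANK AND TARDOS [20]. Given $w\in\mathbb Q^r$ and a positive integer $M$, their polynomial algorithm finds $\bar w\in\mathbb Z^r$ with $\|\bar w\|_\infty\le 2^{4r^3}M^{r(r+2)}$ such that $w\xi$ and $\bar w\xi$ have the same sign for every integer vector $\xi$ with $\|\xi\|_1<M$. We apply it to each row, including its right-hand side, with $M=n+2$.

This leaves polynomially many problems of the following form, to be labeled $P'$. Find $x$ such that

$$Ax+y=b,\qquad y\ge0,\qquad x\in\{0,1\}^n. \tag{1}$$

Here $A$ has $m\le10^{-11}n+3$ rows, and $|b_i|+\sum_j|a_{ij}|<2^L$ for some $L=O(n^3)$.

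Set $s=\lfloor n/10^5\rfloor$ and $N=2^s$. Write $x=(u,v,z)$, where the two *blocks* $u$ and $v$ have $s$ components each, so that

$$Ax=A_1u+A_2v+A_3z.$$

We shall enumerate $z$ completely and seek the saving in the two blocks.

Suppose that the slacks of some feasible solution are known within a factor of 2, and round the components of $A_1u$ and $A_2v$ to that precision. If one block produces few rounded vectors, it suffices to try one assignment for each of them. Otherwise, we shall see, no rounded vector occurs often. For each $z$ we then have to solve equations of the type

$$f(u)+g(v)=\tau, \tag{2}$$

and a collision search can do this in fewer than $N^2$ steps.

Only the target $\tau$ depends on $z$, and at most $N^2$ targets admit a solution. We can therefore afford a preliminary computation, lasting a high power of $N$, to find hash functions that work for *every* target. However, the seeds in reference 13 have length of order $s^3$, too long to be searched exhaustively. We instead build the collision search in stages, each governed by $O(s)$ bits. Each stage multiplies the cost of a trial by a constant and its chance of success by a larger constant. This gain can be checked before the next stage is chosen.

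## DEFINITIONS AND NOTATION

Logarithms and entropies are to the base 2. The symbol $O^*$ suppresses factors polynomial in $s$, or equivalently in $n$.

**Scales and labels.** A *scale* is a vector $k\in\{0,\dots,L\}^m$. The scale $k(x)$ of a feasible solution with slack vector $y$ is given by

$$k_i(x)=\lfloor\log(y_i+1)\rfloor. \tag{3}$$

The *label* of an assignment $u$ to block $\beta\in\{1,2\}$ at scale $k$ is

$$\lambda^\beta_k(u)=\big(\lfloor (A_\beta u)_i/2^{k_i}\rfloor\big)_{i=1,\dots,m}. \tag{4}$$

Assignments with the same label form a *class*. The lexicographically first member of a class is its *representative*. Let $H^\beta(k)$ be the entropy of the label of a uniformly distributed assignment. In each row, the label at a smaller scale determines the label at a larger one.

**Brackets.** We generate pairs of scales $k^-\le k^+$, called *brackets*, as the leaves of a tree of depth $m$. Suppose that their first $i-1$ components have been chosen. For $0\le r\le L$, consider the labels in rows $1,\dots,i$ at the scales $k_1^+,\dots,k_{i-1}^+,r$. Let $G(r)$ be their entropy, summed over the two blocks.

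Compute, by a fixed rule, an integer $\hat G(r)\in[0,2s]$ within 1 of $G(r)$. For each value $\gamma$ taken by $\hat G$, create one branch, on which

$$k_i^-=\min\{r:\hat G(r)=\gamma\},\qquad k_i^+=\max\{r:\hat G(r)=\gamma\}. \tag{5}$$

Each entropy is an average of $\log(N/\text{class size})$ over the assignments. Hence $\hat G$ can be computed in $O^*(N^2)$ steps and polynomial storage.

**Items and values.** Let $f,g:\{0,1\}^s\to\mathbb Z$ be computable in time polynomial in $s$. Choose a prime $p<N^3$ that divides no nonzero difference of two values of $f$, or of two values of $g$. Only $O^*(N^2)$ primes are excluded, so for large $s$ such a prime exists and can be found in $O^*(N^5)$ steps. Identify the residues modulo $p$ with distinct elements of the field $F$ of order $N^3$.

The set of *items* is $\Omega=\{1,2\}\times\{0,1\}^s$. Given a target $\tau$, the *values of level 0* are

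$$\varphi_0(1,u)=f(u)\bmod p,\qquad \varphi_0(2,v)=(\tau-g(v))\bmod p. \tag{6}$$

**Rules and walks.** Put $\ell=2^{10}$. A *rule* is a polynomial $h$ over $F$ of degree less than $4\ell$. For $w\in F$, the first $s+1$ bits of $h(w)$ name an item, the *successor* of $w$. We call $w$ *terminal* if the next ten bits vanish. For a uniformly random rule, the values of $h$ at any $4\ell$ distinct points are independent and uniform.

Rules $h_1,h_2,\dots$ define functions $\varphi_1,\varphi_2,\dots$ from $\Omega$ to $F$ as follows. The *walk of level $j$* from an item $e$ is the sequence $e_1=e,e_2,\dots$ in which $e_{i+1}$ is the successor of $\varphi_{j-1}(e_i)$ under $h_j$. It ends as soon as $\varphi_{j-1}(e_i)$ is terminal under $h_j$ or $i=\ell$. If $e_i$ is its last item, then

$$\varphi_j(e)=\varphi_{j-1}(e_i). \tag{7}$$

**Collisions and origins.** A *collision of level $j$* is an ordered pair $(e,e')$ with $\varphi_j(e)=\varphi_j(e')$. We allow $e=e'$. A collision of level 0 is its own *origin*.

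For $j\ge1$, the two walks of a collision end with the same $\varphi_{j-1}$-value. Take the lexicographically first $(i,i')$ for which $(e_i,e'_{i'})$ is a collision of level $j-1$. The origin of $(e,e')$ is defined to be the origin of that collision. By recursion, a value or an origin of level $j\le s$ can be computed in $O^*(\ell^j)$ steps and polynomial storage.

## STATEMENT OF THE ALGORITHM

Put $\alpha=1/400$. For an integer $m$-vector $\lambda$, write $\langle\lambda\rangle=\sum_i\lambda_i2^{(L+2)i}$. This map is additive, and it is one-to-one on labels. The algorithm for $P'$ stops as soon as a tested vector satisfies (1).

*Step 1.* Generate the next bracket $(k^-,k^+)$ by depth-first search.

1a. If none is left, stop: $P'$ has no solution.

1b. Otherwise pass to

*Step 2.* Find the size of the largest class of each block at scale $k^+$.

2a. If one of these sizes exceeds $N^{1-\alpha}$, pass to step 3 with that block.

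2b. Otherwise pass to step 4.

*Step 3.* Run through the assignments of the block, checking by direct comparison whether each is a representative at scale $k^-$. For each representative, test all $2^{n-s}$ completions. Return to step 1.

*Step 4.* Set

$$f(u)=\langle\lambda^1_{k^+}(u)\rangle,\qquad g(v)=\langle\lambda^2_{k^+}(v)\rangle.$$

Compute the table described in Theorem 1 below, and pass to

*Step 5.* For each $z\in\{0,1\}^{n-2s}$ and each $d\in\{0,1,2,3\}^m$, form the target

$$\tau=\Big\langle\big(\lfloor (b-A_3z)_i/2^{k_i^+}\rfloor-d_i\big)_{i=1,\dots,m}\Big\rangle. \tag{8}$$

Use the table to list the solutions $(u,v)$ of (2), and test each $(u,v,z)$. Return to step 1.

REMARK. The listed pairs are tested as they appear and are never stored. One table serves all of step 5.

## PROOFS OF CORRECTNESS AND RUNNING TIME

The saving in step 5 comes from the following theorem, which does not require $f$ and $g$ to be linear.

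**THEOREM 1.** *Let $0<\alpha\le1$, let $s$ be sufficiently large, and put $N=2^s$ and $t=\lfloor\alpha s/33\rfloor$. Suppose that $f,g:\{0,1\}^s\to\mathbb Z$ are computable in time polynomial in $s$, and that each takes every value at most $N^{1-\alpha}$ times. Then a table of $O(s^2)$ bits can be computed in $O^*(N^{40000})$ steps, with whose aid all solutions of (2), for any given $\tau$, can be listed in $O^*(N^22^{-t})$ steps, possibly with repetitions. Both computations are deterministic and use storage polynomial in $s$.*

We need two lemmas. Fix a pair $(u,v)$ and take $\tau=f(u)+g(v)$. Call a collision *good* if its origin is $((1,u),(2,v))$. Among all pairs in $\Omega^2$, let $q_j$ be the proportion of collisions of level $j$, and $Z_j$ the proportion of good ones. Define

$$Q_j=2^{33j}N^{-\alpha},\qquad 
\Psi_j=\begin{cases}Z_j&\text{if }q_j\le Q_j,\\ 0&\text{otherwise.}\end{cases} \tag{9}$$

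Each value of level 0 is taken by a proportion at most $N^{-\alpha}$ of the items. Hence $q_0\le Q_0$ and $\Psi_0=|\Omega|^{-2}$.

**LEMMA 1.** *If $j<t$, the rules $h_1,\dots,h_j$ are fixed, and $h_{j+1}$ is uniformly random, then*

$$\mathbb E\,\Psi_{j+1}\ge4\ell\,\Psi_j. \tag{10}$$

*Proof.* We may assume that $q=q_j\le Q_j\le2^{-33}$. In this proof the value of an item means its $\varphi_j$-value.

A *fork* consists of three sequences of items

$$e_1,\dots,e_i;\qquad e'_1,\dots,e'_{i'};\qquad e''_1,\dots,e''_r\qquad(1\le i,i',r\le\ell/2),$$

such that $(e_i,e'_{i'})$ is a good collision of level $j$ and no other two members have the same value.

We first count forks with given lengths, writing $a=i+i'+r$. The good collision can be chosen in $Z_j|\Omega|^2$ ways. Choose the other $a-2<2\ell$ items independently and uniformly. Any single value has probability at most $\sqrt q$, so the probability of a forbidden repetition is at most

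$$2\ell^2q+2\ell\sqrt q<\tfrac12.$$

There are therefore at least $\tfrac12Z_j|\Omega|^a$ such forks.

Let $W$ be the set of the $a-1$ values occurring in a fork. We say that $h_{j+1}$ *realizes* the fork if:

- within each sequence, every item after the first is the successor of the preceding value;
- the common value of $e_i$ and $e'_{i'}$ has successor $e''_1$;
- the value of $e''_r$ is the only terminal element of $W$.

These conditions prescribe $a-2$ successors. Their probability is

$$|\Omega|^{-(a-2)}\,\frac1\ell\Big(1-\frac1\ell\Big)^{a-2}\ \ge\ \frac{|\Omega|^{-(a-2)}}{8\ell}, \tag{11}$$

since $a\le3\ell/2$ and $(1-1/\ell)^\ell\ge1/4$.

When a fork is realized, the walks from $e_1$ and $e'_1$ traverse their own sequences and then the third one. They first coincide in value at $(i,i')$. Thus $(e_1,e'_1)$ is a good collision of level $j+1$. The fork can be read off from these two walks, so $|\Omega|^2Z_{j+1}$ is at least the number of realized forks.

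Next we bound $q_{j+1}$, conditionally on a given fork being realized. A walk that reaches a value in $W$ then stays in $W$ until it ends. Two walks inspect $h_{j+1}$ at no more than $2\ell$ points outside $W$, and $|W|+2\ell\le4\ell$. In analyzing two walks we may therefore treat $h_{j+1}$ as fully random outside $W$.

Draw independent uniform items $\xi_1,\dots,\xi_\ell,\eta_1,\dots,\eta_\ell$, and start the walks at $\xi_1$ and $\eta_1$. Whenever the first walk needs the successor of a new value outside $W$, use the next unused $\xi$. For the second walk use the next unused $\eta$. This gives the correct distribution.

If the $2\ell$ drawn items have distinct values, each walk follows its own sequence until it ends or enters $W$. The final values can then agree only if both sequences contain an item with value in $W$. Let $\pi$ be the proportion of items with value in $W$. By the Cauchy–Schwarz inequality, $\pi^2\le|W|q\le2\ell q$. Hence

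$$\mathbb E\,[\,q_{j+1}\mid\text{the fork is realized}\,]\le2\ell^2q+(\ell\pi)^2\le4\ell^3q. \tag{12}$$

As $8\ell^3=2^{33}$, Markov's inequality gives $q_{j+1}\le Q_{j+1}$ with conditional probability at least $1/2$.

Summing over all forks, with their $(\ell/2)^3$ choices of lengths, we obtain

$$\mathbb E\,\Psi_{j+1}\ge\Big(\frac\ell2\Big)^3\cdot\frac{Z_j}2\cdot\frac1{8\ell}\cdot\frac12=\frac{\ell^2}{256}Z_j=4\ell\,\Psi_j.$$

This proves Lemma 1.

A single sequence of rules need not serve all pairs $(u,v)$. We therefore use many sequences having a short common description. Identify the set of rules with a field $K$ of order $N^{12\ell}=N^{12288}$. Elements $\mu_1,\nu_1,\dots,\mu_j,\nu_j$ of $K$ assign to each $\sigma\in K$ the rules

$$h_i=\mu_i\sigma+\nu_i\qquad(i=1,\dots,j). \tag{13}$$

Let $\bar\Psi_j(u,v)$ be the average of $\Psi_j$ over $\sigma$.

**LEMMA 2.** *In $O^*(|K|^3N^5)$ steps and polynomial storage, one can deterministically find $\mu_1,\nu_1,\dots,\mu_t,\nu_t$ such that*

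$$\bar\Psi_j(u,v)\ge(2\ell)^j|\Omega|^{-2}\qquad\text{for all }(u,v)\text{ and all }j\le t. \tag{14}$$

*Proof.* Relation (14) holds for $j=0$. Suppose that it holds for some $j<t$, and choose $\mu_{j+1},\nu_{j+1}$ independently and uniformly. The rules $h_{j+1}$ belonging to different $\sigma$ are uniform and pairwise independent.

For fixed $(u,v)$, the quantity $\bar\Psi_{j+1}$ is thus an average of $|K|$ pairwise independent variables in $[0,1]$. By Lemma 1, its mean $M$ satisfies

$$M\ge4\ell\,\bar\Psi_j\ge|\Omega|^{-2},$$

and its variance is at most $M/|K|$. Chebyshev's inequality gives

$$\Pr\{\bar\Psi_{j+1}<M/2\}\le\frac4{M|K|}\le\frac{16N^2}{|K|}.$$

The sum of these bounds over the $N^2$ pairs $(u,v)$ is less than 1. Some choice therefore satisfies (14) for $j+1$.

To find it, try all $|K|^2$ choices. For each one, compute every $\bar\Psi_{j+1}(u,v)$ exactly by running through $\sigma\in K$ and all pairs of items, counting the collisions and the good collisions. Each pair of items costs $O^*(\ell^t)$ steps, and $\ell^t\le N$. Apart from the recursion, only counters and the earlier choices are stored. This proves Lemma 2.

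*Proof of Theorem 1.* A *trial* is a triple $(\sigma,e,e')\in K\times\Omega^2$. To execute it for a target $\tau$, form the rules (13) and check whether $(e,e')$ is a collision of level $t$. If so, compute its origin. If the origin has the form $((1,u),(2,v))$ and (2) holds, report $(u,v)$. This costs $O^*(\ell^t)$ steps.

By Lemma 2, each pair $(u,v)$ is reported, for its own target $f(u)+g(v)$, by a proportion at least

$$\theta=(2\ell)^t|\Omega|^{-2}$$

of all trials.

Identify the trials with a field $K'$ of order $|K||\Omega|^2$, and put $R=\lceil2/\theta\rceil\le|K'|$. The *series* given by $\mu,\nu\in K'$ consists of the trials $\mu\rho+\nu$, where $\rho$ runs through the first $R$ elements of $K'$. For random $\mu,\nu$ these trials are uniform and pairwise independent. By Chebyshev's inequality, the series misses a given pair with probability at most $1/(R\theta)\le1/2$.

Consequently, for any set of pairs, some series reports at least half of them. Choose series successively by exhaustive search, each reporting at least half of the pairs missed by its predecessors. The set of missed pairs is not stored: membership in it is decided by executing the earlier series. After $2s+1$ choices, none of the $2^{2s}$ pairs is missed.

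The table consists of $p$, the elements found in Lemma 2, and the coefficients of these series. It has $O(s^2)$ bits. Executing all the series for a given $\tau$ reports every solution of (2), and takes

$$O^*(R\ell^t)=O^*(N^22^{-t})$$

steps. Choosing the series takes $O^*(|K'|^2N^4)$ steps. This cost and that of Lemma 2 are both $O^*(N^{40000})$. Theorem 1 is proved.

Three further lemmas connect this theorem with the inequalities (1).

**LEMMA 3.** *Let $x=(u,v,z)$ be feasible.*

(a) *If $k\le k(x)$, replacing one block by its representative at scale $k$ preserves feasibility.*

(b) *If $k\ge k(x)$, there is $d\in\{0,1,2,3\}^m$ such that*

$$\lambda^1_k(u)_i+\lambda^2_k(v)_i=\lfloor(b-A_3z)_i/2^{k_i}\rfloor-d_i\qquad(i=1,\dots,m).$$

*Proof.* In case (a), the $i$th component of $Ax$ changes by at most $2^{k_i}-1\le y_i$.

In case (b), we have $0\le y_i<2^{k_i+1}$. Write $\omega=(b-A_3z)_i/2^{k_i}$. Before rounding, the two quotients in (4) have their sum in $(\omega-2,\omega]$. After rounding, their sum is an integer in $(\omega-4,\omega]$. This proves Lemma 3.

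**LEMMA 4.** *There are at most $\binom{2s+3m}{m}$ brackets. Every scale $k$ satisfies $k^-\le k\le k^+$ for some bracket, and every bracket satisfies*

$$H^\beta(k^-)\le H^\beta(k^+)+2m\qquad(\beta=1,2). \tag{15}$$

*Proof.* A bracket is determined by the numbers $\gamma_1,\dots,\gamma_m$ used along its path in (5). Adding a row cannot decrease an entropy, so $\gamma_{i+1}\ge\gamma_i-2$. The numbers $\gamma_i+3i$ therefore form a strictly increasing sequence in $\{1,\dots,2s+3m\}$. This gives the count.

To enclose a given $k$, follow at each depth $i$ the branch $\gamma=\hat G(k_i)$.

For (15), fix a bracket and a block. Let $X_i^-$ and $X_i^+$ be the $i$th components of the labels of a uniform assignment at scales $k^-$ and $k^+$. Since $X_i^-$ determines $X_i^+$, each block contributes its own $H(X_i^-\mid X_1^+,\dots,X_i^+)$ to the difference $G(k_i^-)-G(k_i^+)$. That difference is at most 2 by (5). Hence

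$$H^\beta(k^-)\le H^\beta(k^+)+\sum_iH(X_i^-\mid X_1^+,\dots,X_i^+)\le H^\beta(k^+)+2m.$$

This proves Lemma 4.

**LEMMA 5.** *Let $(k^-,k^+)$ be a bracket. If a block has a class of more than $N^{1-1/400}$ members at scale $k^+$, then it has at most $2^{0.82s+4m}$ classes at scale $k^-$.*

*Proof.* We use the following observation twice. If $u'$ lies in a known class at scale $k$, and either $u-u'$ or $u+u'$ is known, then the label of $u$ at that scale has at most $2^m$ possible values. Indeed, $(A_\beta u)_i$ is confined to $2^{k_i}$ consecutive integers.

Let $C$ be the large class, and let $D(u)$ be the Hamming distance from a uniform $u$ to $C$. Changing one coordinate changes $D$ by at most 1. The inequality of bounded differences [21] therefore gives $\Pr\{D\le\mathbb ED-r\}\le\exp(-2r^2/s)$ for $r\ge0$. Taking $r=\mathbb ED$, we get

$$2^{-s/400}\le\exp(-2(\mathbb ED)^2/s),$$

whence $\mathbb ED<0.03s$.

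Let $u'$ be the first member of $C$ nearest to $u$. The vector $u-u'$ has components in $\{0,1,-1\}$, and on average fewer than $0.03s$ of them are nonzero. By subadditivity and concavity, its entropy is at most $s\,[H_2(0.03)+0.03]<0.23s$, where $H_2$ is the binary entropy function. The observation and (15) yield

$$H^\beta(k^+)\le0.23s+m,\qquad H^\beta(k^-)\le0.23s+3m.$$

Some class $C'$ at scale $k^-$ therefore has at least $2^{0.77s-3m}$ members.

Let $T$ be the set of representatives at scale $k^-$. The map $(u,u')\mapsto u+u'$ sends $T\times C'$ into $\{0,1,2\}^s$. By the observation, each image has at most $2^m$ preimages. Thus

$$|T|\le3^s2^m/|C'|\le2^{0.82s+4m}.$$

This proves Lemma 5.

We now come to the main result.

**THEOREM 2.** *Let a linear program in $n$ zero-one variables have integer data of total length $I$, any number of equations, and at most $10^{-11}n$ inequalities. An optimal solution can be found, or infeasibility established, deterministically in $2^{(1-\varepsilon)n}I^{O(1)}$ steps and $I^{O(1)}$ storage, where $\varepsilon=5\cdot10^{-10}$.*

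*Proof.* By the reductions (a)–(c), it suffices to consider $P'$. The algorithm returns only vectors that it has tested.

Suppose that a feasible $x$ exists. By Lemma 4, some bracket satisfies $k^-\le k(x)\le k^+$. If this bracket leads to step 3, Lemma 3(a) shows that a feasible vector is tested there. If it leads to step 4, the hypothesis of Theorem 1 holds with $\alpha=1/400$. By Lemma 3(b), the blocks of $x$ solve (2) for one of the targets (8) formed from its remaining part $z$. So $x$ is tested in step 5. The algorithm is therefore correct.

For each bracket, steps 1 and 2 cost $O^*(N^2)$. By Lemma 5, step 3 costs

$$O^*(N^2+2^{n-0.18s+4m}).$$

By Theorem 1, steps 4 and 5 together cost

$$O^*\big(N^{40000}+2^{n-2s}\,4^m\,N^22^{-t}\big)=O^*\big(2^{0.4n}+2^{n+2m-t}\big).$$

Here $t=\lfloor s/13200\rfloor\ge7.5\cdot10^{-10}n-2$ and $m\le10^{-11}n+3$. Each bracket thus costs $O^*(2^{(1-7.3\cdot10^{-10})n})$ steps.

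The bound of Lemma 4 increases with $m$, so we may evaluate it at $\bar m=\lceil10^{-11}n\rceil+3$. The number of brackets is at most

$$\binom{2s+3\bar m}{\bar m}\le\big[3(2\cdot10^6+3)\big]^{\bar m}\le2^{23\bar m}=O\big(2^{2.3\cdot10^{-10}n}\big).$$

Multiplying gives the stated running time. The storage holds the data, one path in the tree of brackets, one table, and the counters and recursions already described. It is therefore polynomial. This completes the proof.

## REMARKS ON EFFICIENCY AND SCOPE

(a) *The constants.* The blocks must be small enough for a preliminary computation of $N^{40000}$ steps to be affordable, and this is the main reason why $\varepsilon$ is so small. We have not optimized the constants. The result does not approach the exponent $0.86n$ of the randomized algorithms.

(b) *The arithmetic.* Feasibility is always tested exactly. Unlike the additive algorithm, however, the method uses multiplications and divisions as well as additions.

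(c) *The number of constraints.* Equations cost only a polynomial factor. Trying all scales for the inequalities would cost $(L+1)^m$ and would limit $m$ to order $n/\log n$. The brackets remove this logarithm. The argument gives no saving for an arbitrary linear number of inequalities, and we leave the deterministic problem open in that range.

(d) *Sums from several lists.* Consider a fixed number $r>40000$ of read-only lists, each containing $N=2^s$ distinct integers of length polynomial in $s$. One can decide deterministically whether a choice of one integer from each list has a prescribed sum in $O^*(N^{r-1/33})$ steps, with working storage polynomial in $\log N$. It suffices to apply Theorem 1 with $\alpha=1$ to two lists and to enumerate the others.

## NUMERICAL EXAMPLES

The two examples illustrate the two sources of saving, at sizes far below those of the theorems.

*Example 1.* Let a block enter a single inequality through $3u_1+5u_2+8u_3+11u_4$. At scale $k=2$ its sums are grouped as follows.

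| Label | Sums |
|---|---|
| 0 | 0, 3 |
| 1 | 5 |
| 2 | 8, 8, 11, 11 |
| 3 | 13, 14 |
| 4 | 16, 16, 19, 19 |
| 5 | 22 |
| 6 | 24, 27 |

If some feasible solution has slack at least 3, it is enough to complete 7 representatives in place of 16 assignments.

*Example 2.* Take $f(u)=7u_1+12u_2$, $g(v)=9v_1+20v_2$, and $\tau=21$, and omit the reduction modulo $p$. Name the items by their values (6), with primes for the second block:

$$0,\ 7,\ 12,\ 19;\qquad 21',\ 12',\ 1',\ (-8)'.$$

The solution corresponds to the single pair $(12,12')$. Suppose that a rule gives the values $7,0,1,12$ the successors $0,12,12',19$, and that 19 is the only terminal value. Then

$$7,\ 0,\ 12,\ 19\qquad\text{and}\qquad1',\ 12',\ 19$$

are walks of level 1, and they form a realized fork. All six pairs in $\{7,0,12\}\times\{1',12'\}$ are collisions of level 1 with origin $(12,12')$. The number of good pairs is the product of the lengths of the two branches, while the cost of a trial is only the sum of the lengths of its walks.
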